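\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{array}

\newtheorem{rem}{\textbf{Remark}}
\newtheorem{exa}{\textbf{Example}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bPsi}{\mathbf{\Psi}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}
\pagestyle{plain}
\mainmatter

\title{Systematic-Length of Linear Minimum Storage Regenerating Codes: Additive Bounds in the Partition Size and a New Bound for Two Parities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{}
\authorrunning{}
\institute{}
\maketitle

\begin{abstract}
Consider a linear minimum storage regenerating (MSR) code with $k$ systematic nodes, $r\geq2$ parity nodes and $l$ symbols per node. Each systematic node is repaired from all other nodes, through a repair subspace that does not depend on the helper. Let $\lambda$ be the least integer such that every $\lambda$ repair subspaces span the whole space. Huang, Parampalli and Xian proved that $k\leq 2\lambda\log_r l$. We replace this product by a sum: $k\leq c_r(\lambda-1+2\log_r l)$, where $c_r<1.51$ and $c_r\to1$ as $r\to\infty$. For $l=r^m$ and $\lambda\leq(r-1)a+1$ with $1\leq a\leq m$, codes over large fields match the bound up to an absolute constant factor. We also show that all but at most $3.42\log_2 l$ repair subspaces lie in one hyperplane. For $r=2$ we prove $k\leq(2+\log_23)\log_2l<3.585\log_2l$, with no condition on $\lambda$. The bound of Alrabiah and Guruswami has the coefficient $4.82$ here, and their conjectured coefficient $3$ remains open. If the repair subspaces may depend on the helper, the upper bounds hold with $k-1$ in place of $k$.
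\end{abstract}

\section{INTRODUCTION}

A distributed storage system must survive several simultaneous node failures, and it must rebuild a single failed node cheaply. Maximum distance separable (MDS) codes achieve the first goal with the least redundancy. The regenerating codes of Dimakis et al.\ \cite{Dimakis} address the second.

\subsection{Minimum Storage Regenerating Codes}

An $\{n=k+r,k,l\}$ MDS array code stores $kl$ symbols of a finite field $\F$ on $n$ nodes of capacity $l$, so that any $k$ nodes determine the data. Rebuilding one node from the other $n-1$ requires at least $(n-1)l/r$ downloaded symbols \cite{Dimakis}. We study linear codes with linear repair that attain this value for each systematic node, every helper sending $l/r$ symbols. They are called \emph{linear systematic-repair MSR codes}, and they include the linear codes that repair all nodes optimally.

The main question about these codes is how large the systematic-length $k$ can be for given $l$ and $r$. When $l$ is a power of $r$, Wang, Tamo and Bruck \cite{WTB} reach $k=(r+1)\log_rl$. Alrabiah and Guruswami \cite{AG} conjecture that this is optimal up to an additive constant.

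\subsection{Existing Upper Bounds on Systematic-Length}

Tamo, Wang and Bruck \cite{TWB} showed that, after giving up one systematic node, all helpers of node $i$ may be assumed to use the same \emph{repair subspace} $\bS_i\subseteq\F^l$. Such a code is said to have \emph{independent repair subspaces}, meaning independent of the helper. All bounds in this introduction refer to such codes.

Goparaju, Tamo and Calderbank \cite{GTC} divided the systematic nodes into groups whose repair subspaces span $\F^l$. The \emph{partition size} $\lambda$ is the least integer such that every group of $\lambda$ nodes has this property. They proved $k\leq2\lambda\log_2l$ and $\lambda\leq\lfloor\log_{r/(r-1)}l\rfloor+1$. Huang, Parampalli and Xian \cite{HPX} strengthened the first inequality to
\begin{equation}\label{eq:HPX}
k\leq2\lambda\log_rl .
\end{equation}
They closed by asking when the longest code has $k=\lambda$, and when its repair subspaces fail to span $\F^l$ at all.

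Alrabiah and Guruswami \cite{AG} avoided partitions. They tracked the dimension of the space of matrices that preserve a growing list of repair subspaces, and obtained
\begin{equation}\label{eq:AG}
\Big(\frac{r^2}{r^2-r+1}\Big)^{k}\leq l^2 .
\end{equation}
For two parities this gives $k\leq4.82\log_2l$. Sharper results are known for optimal-access codes \cite{TWB,BVK} and for some small parameters \cite{Ihringer}.

\subsection{Our Contribution}

For $J\subseteq[1,k]$, let $q(J)$ be the codimension of $\sum_{j\in J}\bS_j$ in $\F^l$. The partition method uses only the sets with $q(J)=0$. Our starting point is an inequality that uses all sets:
\begin{equation}\label{eq:introsum}
r^k\leq l\sum_{J\subseteq[1,k]}(r-1)^{|J|}\,q(J).
\end{equation}
It contains (\ref{eq:AG}) as a special case, and it has three further consequences.

First, the dependence of $k$ on $\lambda$ and $\log_rl$ is additive:
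\begin{equation}\label{eq:introadd}
k\leq c_r\,(\lambda-1+2\log_rl),\qquad c_r<1.51,\quad \lim_{r\to\infty}c_r=1 .
\end{equation}
Conversely, let $l=r^m$ and $1\leq a\leq m$. Over suitable large fields we construct codes with $\lambda\leq(r-1)a+1$ and $k\geq(r-1)a+2m-(r+1)$. For these parameters the longest systematic-length is therefore known up to an absolute constant factor, and in two asymptotic regimes up to a factor $1+o(1)$ (Corollary \ref{cor:tight}).

Second, in every code all but at most $2\log_{2-1/r}l$ repair subspaces lie in a common hyperplane. When $l$ is a power of $r$ and $r\to\infty$, the non-spanning codes that \cite{HPX} asks about are consequently as long, asymptotically, as the longest codes (Corollary \ref{cor:hyper}).

Third, for two parities we bound the right side of (\ref{eq:introsum}) without any condition on $\lambda$, and obtain
\begin{equation}\label{eq:introtwo}
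k\leq(2+\log_23)\log_2l<3.585\log_2l .
\end{equation}
This removes more than two thirds of the gap between (\ref{eq:AG}) and the construction of \cite{WTB}. It does not settle the conjecture of \cite{AG}. Table \ref{tab} compares the results.

\begin{table}[ht]
\centering
\caption{Systematic-length of linear codes with independent repair subspaces.}\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
~Source & Any $r\geq2$ & $r=2$\\ \hline
~Goparaju et al.\ \cite{GTC} & $k\leq2\lambda\log_2l$ & ~$k\leq2(\log_2l+1)\log_2l$~\\ \hline
~Huang et al.\ \cite{HPX} & $k\leq2\lambda\log_rl$ & the same\\ \hline
~Alrabiah, Guruswami \cite{AG}~ & inequality (\ref{eq:AG}) & $k\leq4.82\log_2l$\\ \hline
~This paper & ~$k\leq c_r(\lambda-1+2\log_rl)$~ & $k\leq3.585\log_2l$\\ \hline
~Construction \cite{WTB}, $l=r^m$ & $k=(r+1)\log_rl$ & $k=3\log_2l$\\ \hline
\end{tabular}
\end{table}

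\begin{exa}
Let $l=2^8$. For $r=2$, the formulas of \cite{HPX} and \cite{AG} allow $144$ and $38$ systematic nodes. Bound (\ref{eq:introtwo}) allows $28$, and $24$ is achievable. For $r=\lambda=16$, bound (\ref{eq:HPX}) allows $64$ systematic nodes and (\ref{eq:introadd}) allows $24$.
\end{exa}

\subsection{Organization}

Section 2 fixes the model and gives three lemmas. Section 3 contains the bounds, the construction and two open questions. Section 4 concludes. The Appendix proves the third lemma.

\section{PRELIMINARIES}

Throughout, $r\geq2$ divides $l$, and $[a,b]$ is the set of integers from $a$ to $b$. A repair matrix is identified with its row space, on which matrices act from the right.

\subsection{System Setting}

The systematic nodes hold column vectors $W_1,\dots,W_k\in\F^l$. Parity node $u\in[1,r]$ holds
\[
W_{k+u}=\sum_{j=1}^k\bC_{u,j}W_j ,
\]
where each $\bC_{u,j}$ is an $l\times l$ matrix. The code is MDS exactly when all square block submatrices of $(\bC_{u,j})$ are invertible. To rebuild systematic node $i$, helper $\nu$ sends $\bS_{i,\nu}W_\nu$, where $\bS_{i,\nu}$ is an $\frac lr\times l$ matrix.

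\subsection{Interference Alignment}

The repair succeeds if and only if the row spaces satisfy
\begin{equation}\label{eq:general}
\bS_{i,k+u}\bC_{u,j}=\bS_{i,j}\quad(j\in[1,k]\setminus\{i\},\ u\in[1,r]),\qquad
\bigoplus_{u=1}^r\bS_{i,k+u}\bC_{u,i}=\F^l ;
\end{equation}
see \cite{WTB,GTC}. As in \cite{HPX}, a code \emph{with independent repair subspaces} is one with $\bC_{1,j}=\bI$ for all $j$ and with subspaces $\bS_1,\dots,\bS_k$ of dimension $l/r$ such that
\begin{equation}\label{eq:IA}
\bS_i\bC_{u,j}=\bS_i\quad(j\neq i,\ u\in[1,r]),\qquad
\bigoplus_{u=1}^r\bS_i\bC_{u,i}=\F^l .
\end{equation}

Our upper bounds use only (\ref{eq:IA}). The reduction of \cite{TWB} carries them to all linear systematic-repair MSR codes. Indeed, if (\ref{eq:general}) holds, then for $i,j\in[1,k-1]$ the subspaces $\bS_{i,k+1}$ and the matrices $\bC_{1,k}\bC_{u,k}^{-1}\bC_{u,j}\bC_{1,j}^{-1}$ satisfy (\ref{eq:IA}). The bounds then hold with $k-1$ in place of $k$, and with $\lambda$ and $q$ computed from these $k-1$ subspaces.

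We write
\[
q(J)=l-\dim\sum_{j\in J}\bS_j,\qquad \lambda=1+\max\{|J|: J\subseteq[1,k],\ q(J)>0\}.
\]
This agrees with the earlier description of $\lambda$. If the $k$ repair subspaces together do not span $\F^l$, it gives $\lambda=k+1$.

\subsection{Properties of Subspaces and Operators}

The first lemma is known \cite{GTC,GRCP}.

\begin{lemma}\label{lem:codim}
Under (\ref{eq:IA}), every $J\subseteq[1,k]$ satisfies $q(J)\leq l\,(1-1/r)^{|J|}$.
\end{lemma}

\begin{proof}
Let $i\notin J$ and $U=\sum_{j\in J}\bS_j$. The $r$ subspaces $(U\cap\bS_i)\bC_{u,i}$ lie in $U$, and their sum is direct. Hence $\dim(U\cap\bS_i)\leq(\dim U)/r$. Adding $\bS_i$ to $U$ thus raises the dimension by at least $(l-\dim U)/r=q(J)/r$. The lemma follows by induction on $|J|$.\done
\end{proof}

The second lemma quantifies the step by which \cite{GTC,HPX} prove linear independence.

\begin{lemma}\label{lem:growth}
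Assume (\ref{eq:IA}) and fix $i$. Let $\cX$ be a linear space of $l\times l$ matrices $\bPsi$ with $\bS_i\bPsi\subseteq\bS_i$, and let $\cX^0=\{\bPsi\in\cX:\bS_i\bPsi=0\}$. Then
\[
r\dim\cX\leq\dim\Big(\sum_{u=1}^r\cX\bC_{u,i}\Big)+(r-1)\dim\cX^0 .
\]
\end{lemma}

\begin{proof}
Consider the linear map $(\bPsi_1,\dots,\bPsi_r)\mapsto\sum_u\bPsi_u\bC_{u,i}$ on $\cX^r$. Take a tuple in its kernel and a vector $v\in\bS_i$. The vectors $v\bPsi_u\bC_{u,i}\in\bS_i\bC_{u,i}$ add up to zero, so each is zero by (\ref{eq:IA}). Since $\bC_{u,i}$ is invertible, every $\bPsi_u$ lies in $\cX^0$. Moreover, $\bPsi_1$ is determined by $\bPsi_2,\dots,\bPsi_r$. The kernel therefore has dimension at most $(r-1)\dim\cX^0$.\done
\end{proof}

The third lemma is needed only for two parities. It allows subspaces of unequal dimensions, which arise when one passes to a quotient of $\F^l$.

\begin{lemma}\label{lem:weighted}
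Let $V$ be a vector space of dimension $d\geq1$, with subspaces $H_1,\dots,H_s$ and linear maps $\varphi_1,\dots,\varphi_s:V\to V$. Suppose that
\begin{enumerate}
\item[(i)] $\varphi_j(H_i)\subseteq H_i$ whenever $j\neq i$;
\item[(ii)] if $h,h'\in H_i$ and $h+\varphi_i(h')=0$, then $h=h'=0$.
\end{enumerate}
Then $\sum_{i=1}^s\dim H_i\leq2d\log_2d$.
\end{lemma}

The proof is in the Appendix.

\section{NEW BOUNDS ON SYSTEMATIC-LENGTH}

In this section, ``code'' means an $\{n=k+r,k,l\}$ linear systematic-repair MSR code with independent repair subspaces and $k\geq1$. The upper bounds hold over every field.

\subsection{A Codimension Inequality}

\begin{theorem}\label{thm:sum}
Every code satisfies
\begin{equation}\label{eq:sum}
r^k\leq l\sum_{J\subseteq[2,k]}(r-1)^{|J|}\,q(J).
\end{equation}
\end{theorem}

\begin{proof}
\textbf{Setting.} For $t\in[1,k]$ and $J\subseteq[2,t]$, define
\[
\cA_t(J)=\big\{\bPsi\in\F^{l\times l}:\ \bS_j\bPsi\subseteq\bS_j\text{ for }j>t,\quad \bS_j\bPsi=0\text{ for }j\in J\big\},
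\]
and put
\[
Z_t=\sum_{J\subseteq[2,t]}(r-1)^{|J|}\dim\cA_t(J).
\]
We show by induction that $Z_t\geq r^t$.

\smallskip
\textbf{Base case.} The matrices $\bC_{1,1},\dots,\bC_{r,1}$ lie in $\cA_1(\emptyset)$. They are linearly independent, by Lemma \ref{lem:growth} with $\cX=\F\bI$ and $i=1$. So $Z_1\geq r$.

\smallskip
\textbf{Inductive step.} Let $t\geq2$ and $J\subseteq[2,t-1]$. Every matrix in $\cX=\cA_{t-1}(J)$ maps $\bS_t$ into itself, so Lemma \ref{lem:growth} applies with $i=t$. Here $\cX^0=\cA_t(J\cup\{t\})$. Also $\cX\bC_{u,t}\subseteq\cA_t(J)$, because $\bC_{u,t}$ preserves $\bS_j$ for $j>t$, and $\bS_j\bPsi=0$ implies $\bS_j\bPsi\bC_{u,t}=0$. Therefore
\[
r\dim\cA_{t-1}(J)\leq\dim\cA_t(J)+(r-1)\dim\cA_t(J\cup\{t\}).
\]
Multiplying by $(r-1)^{|J|}$ and summing over $J\subseteq[2,t-1]$ gives $rZ_{t-1}\leq Z_t$.

\smallskip
\textbf{Conclusion.} The space $\cA_k(J)$ consists of all matrices that annihilate $\sum_{j\in J}\bS_j$. Its dimension is $l\,q(J)$, so $Z_k$ is the right side of (\ref{eq:sum}).\done
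\end{proof}

\begin{rem}
The spaces $\cA_t(\emptyset)$ are those of \cite{AG}. The spaces with $J\neq\emptyset$ keep account of the matrices that may fail to produce new ones at some step. Equality holds in (\ref{eq:sum}) for the scalar code of \cite{WTB}, which has $l=r$, $k=r+1$ and $q(J)=r-|J|$ for $|J|\leq r$.
\end{rem}

\subsection{Additive Bounds in the Partition Size}

\begin{theorem}\label{thm:add}
Every code satisfies, for all real $z$ with $0<z\leq1$,
\begin{equation}\label{eq:z}
r^k\leq l^2\,z^{1-\lambda}\Big(1+\frac{z(r-1)^2}{r}\Big)^k .
\end{equation}
In particular,
\begin{align}
k&\leq c_r\,(\lambda-1+2\log_rl),\qquad c_r=\frac1{1-\log_r\big(1+(1-1/r)^2\big)},\label{eq:add}\\
k&\leq\lambda-1+2\log_{2-1/r}l.\label{eq:hyper}
\end{align}
The constants satisfy $c_r<1.51$ for all $r\geq2$, and $c_r\to1$ as $r\to\infty$.
\end{theorem}

\begin{proof}
If $q(J)>0$, then $|J|\leq\lambda-1$ and so $z^{|J|+1-\lambda}\geq1$. Together with Lemma \ref{lem:codim}, this shows that every $J$ satisfies
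\[
(r-1)^{|J|}q(J)\leq l\,z^{1-\lambda}\Big(\frac{z(r-1)^2}{r}\Big)^{|J|}.
\]
Summing over all $J\subseteq[1,k]$ and applying Theorem \ref{thm:sum} proves (\ref{eq:z}).

The choice $z=1/r$ gives (\ref{eq:add}). For $z=r/(2r-1)$ we have $1+z(r-1)^2/r=rz$. Then (\ref{eq:z}) reads $(2-1/r)^{k-\lambda+1}\leq l^2$, which is (\ref{eq:hyper}).

For $r=2,\dots,7$, the quantity $\log_r(1+(1-1/r)^2)$ is less than $0.322$, $0.335$, $0.322$, $0.308$, $0.295$ and $0.284$, respectively. For $r\geq8$ it is less than $\log_r2\leq1/3$. Both claims about $c_r$ follow.\done
\end{proof}

\begin{rem}
The choice $z=1$ in (\ref{eq:z}) is exactly the bound (\ref{eq:AG}).
\end{rem}

\begin{corollary}\label{cor:hyper}
In every code, all but at most $2\log_{2-1/r}l<3.42\log_2l$ repair subspaces lie in a common hyperplane.

Moreover, let $l$ be a power of $r$. Over all finite fields, let $k_{l,r}$ be the largest systematic-length of a code, and let $k'_{l,r}$ be the largest among codes whose repair subspaces do not span $\F^l$. Then
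\[
1-\frac{3.42\log_2r}{r+1}\ \leq\ \frac{k'_{l,r}}{k_{l,r}}\ \leq\ 1 .
\]
\end{corollary}

\begin{proof}
Some $\lambda-1$ repair subspaces lie in a hyperplane, and (\ref{eq:hyper}) bounds the number of the others. Delete the systematic nodes of those others, together with their block columns in $(\bC_{u,j})$. This preserves the MDS property and (\ref{eq:IA}), so $k'_{l,r}\geq k_{l,r}-3.42\log_2l$. Finally, $k_{l,r}\geq(r+1)\log_rl$ by \cite{WTB}.\done
\end{proof}

\begin{rem}
By (\ref{eq:hyper}), a code with $k\geq6.84\log_2l$ has $\lambda>k/2$. Its systematic part cannot hold two disjoint groups of size $\lambda$. This explains why (\ref{eq:HPX}) is weak for long codes with many parities.
\end{rem}

\subsection{Codes with a Prescribed Partition Size}

We now show that both terms in (\ref{eq:add}) are needed.

\begin{theorem}\label{thm:constr}
Let $r\geq2$ and $1\leq a\leq m$ be integers, and put $M=(r-1)a+2m$. Over every sufficiently large finite field that contains a primitive $r$-th root of unity $\omega$, there is a code with
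\[
l=r^m,\qquad\lambda\leq(r-1)a+1,\qquad k\geq\max\{M-r-1,\ r+1\}.
\]
\end{theorem}

\begin{proof}
Define a \emph{component} to be a space $\F^{d}$ with a possibly empty list of subspaces $T_i$ of dimension $d/r$ and invertible matrices $B_i$, such that
\begin{equation}\label{eq:comp}
T_iB_j=T_i\quad(j\neq i),\qquad\bigoplus_{u=0}^{r-1}T_iB_i^u=\F^d,
\end{equation}
and any $r$ of the $T_i$ span $\F^d$. We build two kinds of components and then combine them.

\smallskip
\textbf{1. A component with $d=r$ and $r+1$ subspaces.} This one is from \cite{WTB}. Take $r+1$ lines $T_i$ in $\F^r$, any $r$ of which span $\F^r$. Let $B_i$ have the other $r$ lines as eigenspaces, with distinct nonzero eigenvalues. A generator of $T_i$ has no zero coordinate in the corresponding eigenbasis. So (\ref{eq:comp}) follows from the Vandermonde determinant.

\smallskip
\textbf{2. A component with $d=r^{b+1}$ and $2b$ subspaces, for any $b\geq0$.} Let $X$ and $Z$ be the usual shift and clock matrices on $\F^r$. Thus $e_xX=e_{x+1}$ and $e_xZ=\omega^xe_x$, with indices modulo $r$. They satisfy $Z^{-1}XZ=\omega X$ and $XZX^{-1}=\omega Z$. Write $X_t,Z_t$ for their actions on the $t$-th factor of $(\F^r)^{\otimes b}$. For $t\in[1,b]$, put
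\[
G_{2t-1}=X_t,\quad P_{2t-1}=Z_t,\qquad G_{2t}=Z_t,\quad P_{2t}=X_t^{-1}.
\]
Then $P_j^{-1}G_iP_j$ equals $G_i$ if $j\neq i$, and $\omega G_i$ if $j=i$.

Choose distinct $\alpha_1,\dots,\alpha_{2b}\in\F$ and a nonzero $\varepsilon\in\F$. For a matrix $E$ of order $r^b$, let $T(E)$ be the row space of $[\,\bI\ \ E\ \cdots\ E^{r-1}\,]$. Define
\[
T_i=T(\alpha_i\bI+\varepsilon G_i),\qquad B_i=\mathrm{diag}(P_i,\dots,P_i).
\]
Since $T(E)B_j=T(P_j^{-1}EP_j)$, we have $T_iB_j=T_i$ for $j\neq i$, and
\[
T_iB_i^u=T(\alpha_i\bI+\varepsilon\omega^uG_i).
\]
Stacking these $r$ spaces gives a Vandermonde matrix over the commutative ring $\F[G_i]$. Its determinant over that ring is $\prod_{u<v}\varepsilon(\omega^v-\omega^u)G_i$, which is a unit. This proves (\ref{eq:comp}).

Next, stack the defining matrices of any $r$ different $T_i$. The determinant is a polynomial in $\varepsilon$. It is nonzero at $\varepsilon=0$, because the $\alpha_i$ are distinct. The number and degrees of these polynomials are bounded in terms of $r$ and $b$. In a large field, some $\varepsilon\neq0$ is a root of none of them, and we fix such an $\varepsilon$.

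\smallskip
\textbf{3. Tensor products.} Take the tensor product of several components. Tensor each $T_i$ with the whole of every other factor, and each $B_i$ with the identity on every other factor. The resulting subspaces $\bS_i$ and matrices $\mathbf{B}_i$ still satisfy (\ref{eq:comp}). If there are $a$ components, then any $(r-1)a+1$ of the $\bS_i$ include $r$ from a single component, and these span the whole space. Hence $\lambda\leq(r-1)a+1$.

Use $a-1$ components of the first kind and one of the second kind with $b=m-a$. This gives $l=r^m$ and
\[
k=(r+1)(a-1)+2(m-a)=M-r-1 .
\]
If this is less than $r+1$, use instead one component of the first kind, tensored with $\F^{r^{m-1}}$. That choice has $k=r+1$ and $\lambda=r$.

\smallskip
\textbf{4. The MDS property.} As in \cite{WTB}, put $\bC_{u,j}=x_{u,j}\mathbf{B}_j^{u-1}$ with scalars $x_{u,j}$. The determinant of a square block submatrix is a polynomial in these scalars. It is a nonzero polynomial, as one sees by setting the scalars on its diagonal to $1$ and the others to $0$. Over a large field, some choice makes all these determinants nonzero, and then every $x_{u,j}$ is nonzero. Dividing block column $j$ by $x_{1,j}$ gives an MDS code with $\bC_{1,j}=\bI$ that satisfies (\ref{eq:IA}).\done
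\end{proof}

\begin{corollary}\label{cor:tight}
Let $1\leq a\leq m$ and $M=(r-1)a+2m$. Let $K$ be the largest systematic-length, over all finite fields, of a code with $l=r^m$ and $\lambda\leq(r-1)a+1$. Then
\[
\max\{M-r-1,\ M/2\}\leq K\leq c_rM<1.51\,M .
\]
Furthermore, $K=(1+o(1))M$ in each of the following regimes:
\begin{enumerate}
\item[(a)] $r\to\infty$ and $M/r\to\infty$;
\item[(b)] $r$ is fixed, $m\to\infty$ and $a=o(m)$.
\end{enumerate}
\end{corollary}

\begin{proof}
The displayed bounds follow from Theorems \ref{thm:add} and \ref{thm:constr}, because $\max\{M-r-1,r+1\}\geq M/2$. They imply (a) and the lower bound in (b). For the upper bound in (b), fix $z\in(0,1]$. By (\ref{eq:z}),
\[
K\big(1-\log_r(1+zr)\big)\leq2m+(r-1)a\log_r(1/z)=(2+o(1))m .
\]
Since $z$ can be arbitrarily small, $\limsup K/m\leq2$. Also $M/m\to2$.\done
\end{proof}

\subsection{A Bound for Two Parities}

Lemma \ref{lem:codim} bounds each term of (\ref{eq:sum}) separately, but the terms cannot all be large together. The subspaces $\bS_i$ with $i\notin J$ induce a system of the same kind in the quotient of $\F^l$ by $\sum_{j\in J}\bS_j$. When the quotient is small, few of them can remain far from filling it. The next lemma makes this precise.

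\begin{lemma}\label{lem:link}
Let $r=2$ and $q(J)>0$. Then
\[
\sum_{i\notin J}q(J\cup\{i\})\leq2\,q(J)\log_2q(J).
\]
\end{lemma}

\begin{proof}
For $L\subseteq[1,k]$, let $Y_L$ be the space of column vectors $y$ with $\bS_jy=0$ for all $j\in L$. Its dimension is $q(L)$. We apply Lemma \ref{lem:weighted} to $V=Y_J$, taking $H_i=Y_{J\cup\{i\}}$ and $\varphi_i(y)=\bC_{2,i}\,y$ for $i\notin J$.

By (\ref{eq:IA}), $\bC_{2,i}Y_L\subseteq Y_L$ whenever $i\notin L$. So each $\varphi_i$ maps $V$ into $V$, and (i) holds.

For (ii), let $y,y'\in H_i$ with $y+\bC_{2,i}y'=0$. Then $\bS_iy'=0$, and $\bS_i\bC_{2,i}y'=-\bS_iy=0$. Since $\bS_i+\bS_i\bC_{2,i}=\F^l$, we get $y'=0$, and hence $y=0$.\done
\end{proof}

\begin{theorem}\label{thm:two}
Every code with $r=2$ satisfies
\[
k\leq(2+\log_23)\log_2l .
\]
Consequently, every linear systematic-repair MSR code with two parities has $k\leq(2+\log_23)\log_2l+1$, whether or not its repair subspaces depend on the helper.
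\end{theorem}

\begin{proof}
Put $m=\log_2l$, which need not be an integer, and consider the polynomial
\[
Q(x)=\sum_{J\subseteq[1,k]}q(J)\,x^{|J|}.
\]
We bound its logarithmic derivative and integrate, as in the occupancy method for counting independent sets \cite{DJPR}.

A set $L$ can be written as $J\cup\{i\}$ with $i\notin J$ in exactly $|L|$ ways. Therefore
\[
Q'(x)=\sum_Jx^{|J|}\sum_{i\notin J}q(J\cup\{i\}).
\]
If $q(J)=0$, the inner sum is zero. If $q(J)>0$, Lemma \ref{lem:codim} gives $\log_2q(J)\leq m-|J|$. By Lemma \ref{lem:link}, the inner sum is thus at most $2q(J)(m-|J|)$ in both cases. For $x\geq0$ it follows that
\[
Q'(x)\leq2m\,Q(x)-2x\,Q'(x),\qquad\text{that is,}\qquad\frac{Q'(x)}{Q(x)}\leq\frac{2m}{1+2x}.
\]
Integrating over $0\leq x\leq1$ and using $Q(0)=l$, we obtain $Q(1)\leq l\cdot3^m$. Theorem \ref{thm:sum} now gives
\[
2^k\leq l\,Q(1)\leq l^2\,3^m=12^m .
\]
This is the first claim. The second follows from the reduction in Section 2.2.\done
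\end{proof}

\begin{rem}
Applied directly to the repair subspaces, Lemma \ref{lem:weighted} gives only $k\leq4\log_2l$. The coefficient falls below $4$ because Theorem \ref{thm:sum} lets us use the lemma in all the quotients at once.
\end{rem}

\subsection{Further Discussions}

The codes of \cite{WTB} have $l=r^m$, $k=(r+1)m$ and $\lambda=(r-1)m+1$. They satisfy $k=\lambda-1+2\log_rl$ exactly. We have not been able to remove the factor $c_r$ from (\ref{eq:add}).

\begin{question}
Does every code satisfy $k\leq\lambda-1+2\log_rl$?
\end{question}

For $r=2$, Lemma \ref{lem:codim} gives $\lambda-1\leq\log_2l$. A positive answer would therefore prove the conjecture of \cite{AG} for two parities. For more parities one also needs a better bound on $\lambda$.

\begin{question}
Does every code satisfy $\lambda-1\leq(r-1)\log_rl$?
\end{question}

Positive answers to both questions would prove the conjecture for all $r$. By (\ref{eq:hyper}), the second alone would give $k\leq(r-1+3.42\log_2r)\log_rl$.

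\section{CONCLUSION}

The systematic-length of a linear MSR code with independent repair subspaces is controlled by the codimensions of the sums of those subspaces. This turns the product bound $2\lambda\log_rl$ into an additive bound, whose order is attained for the parameters of Theorem \ref{thm:constr}. It also shows that all but $O(\log l)$ repair subspaces share a hyperplane. For two parities and $l$ a power of $2$, the longest systematic-length of such a code now lies between $3\log_2l$ and $3.585\log_2l$.

\section{APPENDIX}

We prove Lemma \ref{lem:weighted} through a stronger statement that is suited to induction. If $\cX$ is a space of linear maps on a vector space $N$ and $U$ is a subspace of $N$, then $\cX|_U$ denotes the space of their restrictions to $U$.

\begin{proposition}\label{prop:app}
Let $V$, $d$, $H_j$ and $\varphi_j$ be as in Lemma \ref{lem:weighted}. Let $N\neq0$ be a finite-dimensional space with subspaces $K_1,\dots,K_s$. Let $\cX$ be a linear space of maps $\psi:N\to V$, each satisfying $\psi(K_j)\subseteq H_j$ for all $j$. Suppose that $\mu>0$ and that
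\begin{equation}\label{eq:spread}
\dim\cX|_U\geq\mu\dim U\quad\text{for every subspace }U\subseteq N .
\end{equation}
Then
\[
\sum_{j=1}^s\dim K_j\leq\dim N\cdot\log_2\frac d\mu .
\]
\end{proposition}

To deduce Lemma \ref{lem:weighted}, take $N=V$, $K_j=H_j$ and $\mu=1/d$, and let $\cX$ consist of the multiples of the identity.

\begin{proof}
We use induction on $s$.

\smallskip
\textbf{Base case.} If $s=0$, then $\mu\dim N\leq\dim\cX\leq d\dim N$. So $\mu\leq d$, as required.

\smallskip
\textbf{Inductive step.} Let $s\geq1$, and put
\[
\cX'=\{\psi+\varphi_s\circ\psi':\psi,\psi'\in\cX\}.
\]
By (i), every map in $\cX'$ sends $K_j$ into $H_j$ for $j<s$. Write $f(U)=\dim\cX|_U$ and $g(U)=\dim\cX'|_U$.

\smallskip
\textbf{1. Growth on each subspace.} Consider the surjection
\[
\cX|_U\times\cX|_U\to\cX'|_U,\qquad(\psi,\psi')\mapsto\psi+\varphi_s\circ\psi'.
\]
A pair in its kernel is determined by $\psi'$. Both $\psi$ and $\psi'$ map $U\cap K_s$ into $H_s$, so (ii) forces $\psi'$ to vanish on $U\cap K_s$. The kernel thus has dimension at most $f(U)-f(U\cap K_s)$. By (\ref{eq:spread}),
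\begin{equation}\label{eq:g}
g(U)\geq f(U)+f(U\cap K_s)\geq\mu\big(\dim U+\dim(U\cap K_s)\big).
\end{equation}

\textbf{2. A chain of subspaces.} We build a chain $0=U_0\subsetneq U_1\subsetneq\dots\subsetneq U_p=N$ in the manner of a Harder--Narasimhan filtration \cite{HN}. Given $U_{a-1}\neq N$, choose $U_a$ among the subspaces $U\supsetneq U_{a-1}$ so as to minimize
\[
\frac{g(U)-g(U_{a-1})}{\dim U-\dim U_{a-1}},
\]
and call the minimum $\mu_a$. By (\ref{eq:g}), $\mu_1\geq\mu$. The ratio for the candidate $U_{a+1}$ at step $a$ is a weighted average of $\mu_a$ and $\mu_{a+1}$ with positive weights, and it is at least $\mu_a$. Hence
\[
0<\mu\leq\mu_1\leq\mu_2\leq\dots\leq\mu_p .
\]

\textbf{3. Induction in each layer.} Let $N_a=U_a/U_{a-1}$ and $n_a=\dim N_a$. Let $K_{j,a}$ be the image of $K_j\cap U_a$ in $N_a$, so that
\begin{equation}\label{eq:layers}
\sum_{a\leq b}\dim K_{j,a}=\dim(K_j\cap U_b)\qquad(1\leq b\leq p).
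\end{equation}
The maps in $\cX'$ that vanish on $U_{a-1}$ induce a space $\cX_a$ of maps $N_a\to V$. These send $K_{j,a}$ into $H_j$ for $j<s$. For $U_{a-1}\subseteq U\subseteq U_a$, the choice of $\mu_a$ gives
\[
\dim\cX_a|_{U/U_{a-1}}=g(U)-g(U_{a-1})\geq\mu_a\dim(U/U_{a-1}).
\]
The induction hypothesis therefore applies to $N_a$, $\cX_a$ and $\mu_a$, with the indices $j<s$. Summing over $a$ and using (\ref{eq:layers}), we get
\begin{equation}\label{eq:ind}
\sum_{j<s}\dim K_j\leq\sum_an_a\log_2\frac d{\mu_a}.
\end{equation}

\textbf{4. The last subspace.} Put
\[
\nu_a=\frac{\mu_a}\mu,\qquad\tau_a=1+\frac{\dim K_{s,a}}{n_a},\qquad E_b=\sum_{a\leq b}n_a(\tau_a-\nu_a).
\]
By (\ref{eq:layers}) and (\ref{eq:g}),
\[
E_b=\dim U_b+\dim(U_b\cap K_s)-\frac{g(U_b)}{\mu}\leq0 .
\]
The inequality $\ln x\leq x-1$ and summation by parts give
\[
\sum_an_a\ln\frac{\tau_a}{\nu_a}\leq\sum_a\frac{n_a(\tau_a-\nu_a)}{\nu_a}
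=\sum_{b<p}E_b\Big(\frac1{\nu_b}-\frac1{\nu_{b+1}}\Big)+\frac{E_p}{\nu_p}\leq0,
\]
because the $\nu_a$ are positive and nondecreasing. Since $\log_2(1+x)\geq x$ for $0\leq x\leq1$, we conclude that
\begin{equation}\label{eq:last}
\dim K_s=\sum_a\dim K_{s,a}\leq\sum_an_a\log_2\tau_a\leq\sum_an_a\log_2\frac{\mu_a}\mu .
\end{equation}

\textbf{Conclusion.} Adding (\ref{eq:ind}) and (\ref{eq:last}), and using $\sum_an_a=\dim N$, proves the proposition.\done
\end{proof}

\begin{thebibliography}{99}

\bibitem{AG} O. Alrabiah and V. Guruswami, ``An exponential lower bound on the sub-packetization of MSR codes,'' in \emph{Proc. STOC}, 2019; journal version in \emph{IEEE Trans. Inf. Theory}, vol. 67, 2021. arXiv:1901.05112.

\bibitem{BVK} S. B. Balaji, M. Vajha and P. V. Kumar, ``On lower bounds on sub-packetization level of MSR codes and on the structure of optimal-access MSR codes achieving the bound,'' arXiv:1710.05876.

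\bibitem{DJPR} E. Davies, M. Jenssen, W. Perkins and B. Roberts, ``Independent sets, matchings, and occupancy fractions,'' \emph{J. London Math. Soc.}, vol. 96, 2017.

\bibitem{Dimakis} A. G. Dimakis, P. B. Godfrey, Y. Wu, M. J. Wainwright and K. Ramchandran, ``Network coding for distributed storage systems,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.

\bibitem{GRCP} S. Goparaju, S. El Rouayheb, R. Calderbank and H. V. Poor, ``Data secrecy in distributed storage systems under exact repair,'' arXiv:1304.3156.

\bibitem{GTC} S. Goparaju, I. Tamo and R. Calderbank, ``An improved sub-packetization bound for minimum storage regenerating codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014. arXiv:1305.3498.

\bibitem{HN} G. Harder and M. S. Narasimhan, ``On the cohomology groups of moduli spaces of vector bundles on curves,'' \emph{Math. Ann.}, vol. 212, 1975.

\bibitem{HPX} K. Huang, U. Parampalli and M. Xian, ``Improved upper bounds on systematic-length for linear minimum storage regenerating codes,'' arXiv:1610.08026.

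\bibitem{Ihringer} F. Ihringer, ``On MSR subspace families of lines,'' arXiv:2305.03635.

\bibitem{TWB} I. Tamo, Z. Wang and J. Bruck, ``Access versus bandwidth in codes for storage,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.

\bibitem{WTB} Z. Wang, I. Tamo and J. Bruck, ``Explicit MDS codes for optimal repair bandwidth,'' arXiv:1411.6328.

\end{thebibliography}

\end{document}
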